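\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\HH}{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title{SDP Needs Few Constraints to Adapt to Discrete Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Zhang proved that the synchronization SDP has error of order $\lambda^{-2}$ over complex matrices and exponentially small error over real matrices, where $\lambda^2=np/\sigma^2$. We ask how many entries have to be real for this change to happen. More generally, for phases that are $L$th roots of unity, we confine an entry to the regular $L$-gon only if it is an edge of a prescribed graph. For every graph, we bound the error of this SDP from above and below by one Gaussian functional. With $n$ constrained entries the error is at least of order $\lambda^{-4}$, and with $(1+\epsilon)n$ it can be exponentially small. With $\rho n$ entries, the best exponent is a fraction $1-\cos^2(\pi/L)/\rho+O(\rho^{-3/2})$ of the minimax exponent. For $L\geq3$, the minimax exponent is attained with any superlinear number of constraints and with no linear number. For $L=2$, $4n$ suffice. The placement of the constraints also matters. On a lattice, the error is of order $\lambda^{-4}$ in dimension one, $\exp(-\Theta(\lambda^{4/3}))$ in dimension two, and $\exp(-\Theta(\lambda^2))$ in higher dimensions.
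\end{abstract}

\section{Introduction}

Let $z_1^*,\dots,z_n^*$ be unknown phases. Each pair $j<k$ is observed independently with probability $p$, and an observed pair yields
\begin{equation}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\label{eq:model}
\end{equation}
with independent standard complex Gaussian $W_{jk}$. Write $A$ for the adjacency matrix of the observed pairs and $\lambda^2=np/\sigma^2$ for the signal-to-noise ratio.

Gao and Zhang \cite{GZ} analyzed the semidefinite program (SDP) that maximizes $\Tr((A\circ Y)Z)$ over correlation matrices. Over complex matrices, its error is $(1+o(1))/(2\lambda^2)$, which is minimax for arbitrary phases. If $z_j^*=\pm1$ and the program is run over real matrices, the error in model (\ref{eq:model}) drops to $\exp(-(1-o(1))\lambda^2)$, which is again minimax; for $p=1$ this is due to Fei and Chen \cite{FC}. Gao and Zhang remark that such a rate is surprising for a continuous program, and they trace it to the real domain.

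The real program is the complex one with $\binom n2$ extra equations $\im Z_{jk}=0$. How many of these equations does the exponential rate need, and does it matter which ones are kept? We pose the question for $z_j^*$ in the group $\mathbb{U}_L$ of $L$th roots of unity, since for $L\geq3$ the corresponding constraints cannot be absorbed by passing to real matrices. Let $P_L$ be the convex hull of $\mathbb{U}_L$. For a graph $G=([n],E)$ chosen before seeing the data, let $\wh Z$ be any solution of
\begin{equation}
\max_{Z=Z^\HH}\Tr((A\circ Y)Z)\quad\text{subject to}\quad Z\succeq0,\ \ \diag(Z)=I_n,\ \ Z_{jk}\in P_L\text{ for }jk\in E.\label{eq:sdp}
\end{equation}
The empty graph gives the complex SDP of \cite{GZ}, and the complete graph with $L=2$ gives the real one. If $G$ is connected, the feasible matrices of rank one are exactly $zz^\HH$ with $z\in\mathbb{U}_L^n$. Thus all connected graphs give relaxations of the same maximum likelihood problem.

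We use the loss of \cite{GZ}. If $\wh Z=V^\HH V$ and $V$ has columns $V_j$, then
\begin{equation}
\ell=\ell(\wh Z,z^*)=\min_{\|a\|=1}\frac1n\sum_{j=1}^n\|V_j-\bar z_j^*a\|^2=2-\frac2n\sqrt{z^{*\HH}\wh Zz^*}.\label{eq:loss}
\end{equation}
The minimax risk is at least $\exp(-(1+o(1))\lambda^2\sin^2(\pi/L))$, and we call $\lambda^2\sin^2(\pi/L)$ the minimax exponent.

\begin{thm}\label{thm:intro}
Fix $L\geq2$. Assume $\frac{np}{\log n}\to\infty$, $\lambda\to\infty$ and $\lambda^2=o(\log n)$. The following hold in probability.
\begin{enumerate}
\item With at most $n$ edges, $\ell$ is at least of order $\lambda^{-4}$. For every $\epsilon>0$, some graph with at most $(1+\epsilon)n$ edges gives $\ell\leq\exp(-c_\epsilon\lambda^2)$.
\item For a large fixed integer $\rho$, the smallest error attainable with $\rho n$ edges is
$$\exp\left(-\left(1-\frac{\cos^2(\pi/L)}{\rho}+O(\rho^{-3/2})+o(1)\right)\lambda^2\sin^2\frac{\pi}{L}\right).$$
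\item For $L\geq3$, the minimax exponent can be attained with any edge budget $m_n$ such that $m_n/n\to\infty$, but not with $O(n)$ edges. For $L=2$, it is attained with $4n$ edges.
\item If $G$ is the $\nu$-dimensional discrete torus, then $\ell$ is of order $\lambda^{-4}$ for $\nu=1$, $\exp(-\Theta(\lambda^{4/3}))$ for $\nu=2$, and $\exp(-\Theta(\lambda^2))$ for $\nu\geq3$.
\end{enumerate}
\end{thm}

The condition $\lambda^2=o(\log n)$ only keeps the statement away from exact recovery. Sections \ref{sec:number} and \ref{sec:lattice} give the full ranges and the exact recovery thresholds.

All four statements come from Theorem \ref{thm:main}, which holds for every graph. The mechanism is that the SDP can satisfy the constraint on an edge without making the two phase errors $\theta_j,\theta_k$ equal. It tilts $V_j$ and $V_k$ into an extra dimension, and pays a price in the objective that is linear in $|\theta_j-\theta_k|$. On a graph of bounded degree, the hard constraints therefore act as a total variation penalty of constant strength, which competes with a random field of strength $1/\lambda$. On a lattice this is the competition studied by Imry and Ma \cite{IM} for the random field Ising model.

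The fixed-point argument of \cite{GZ} is not available here, because the constraints couple the columns of $V$. Our upper bound follows from comparing $\wh Z$ with the truth. For the lower bound, we use the fact that the feasible set of (\ref{eq:sdp}) is closed under Hadamard products. Every feasible perturbation of the truth can thus be applied to the unknown maximizer.

Polygon constraints were used by Goemans and Williamson \cite{GW} for $L=3$. They also appear in MIMO detection \cite{LLZZ} and in the study of the complex cut polytope \cite{SSA}. The closest statistical results that we know keep all entrywise constraints or none. Cifuentes and Li \cite{CL} prove optimal exact recovery guarantees for the non-unique games SDP over finite groups, which constrains every pair. Guo, Fang and Lu \cite{GFL} find error exponents of a block model SDP with many communities. Zhang \cite{AZ} shows that the SDP with no polygon constraints is exponentially close to the continuous MLE. Iterative algorithms for cyclic groups are analyzed in \cite{GZ2,LYS}. To our knowledge, the dependence of the error on the constraint graph has not been studied, and for $L\geq3$ the minimax exponent of (\ref{eq:sdp}) is new even for the complete graph. Our results concern the solution of the convex program itself, before any rounding.

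\paragraph{Paper Organization.} Section \ref{sec:main} treats a general graph. Section \ref{sec:number} counts the constraints that are needed, and Section \ref{sec:lattice} treats lattices. The proofs are in Section \ref{sec:pf}.

\paragraph{Notation.} The integer $L\geq2$ is fixed, and $s_L=\sin(\pi/L)$, $c_L=\cos(\pi/L)$, $\kappa=c_L/s_L$. Generic positive constants $c,C$ may depend on $L$ and other fixed parameters. We write $\ip xy=x^\HH y$ and $(x,y)=\re\ip xy$. The all-ones vector is $\one$, and $J=\one\one^\HH$, $\Pi=I_n-J/n$. Throughout, $g=\alpha+i\beta\in\mathbb{C}^n$, where all $\alpha_j,\beta_j$ are independent $\mathcal{N}(0,1/2)$. For $S\subset[n]$, $x(S)=\sum_{j\in S}x_j$, $x_S$ is the restriction of $x$, and $\partial S$ is the edge boundary. The second smallest Laplacian eigenvalue of $G$ is $\gamma(G)$. ``With high probability'' (w.h.p.) means with probability tending to one.

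\section{Main Results}\label{sec:main}

\subsection{Problem Settings}

The matrices $A$ and $W$ are extended to Hermitian matrices with zero diagonal, and $z^*\in\mathbb{U}_L^n$. Every probabilistic statement about the model assumes
$$\lambda\to\infty\quad\text{and}\quad \frac{np}{\log n}\to\infty.$$
The graph $G$ may depend on $n$. Our benchmark is a routine extension of \cite[Theorem 4.1]{GZ}.

\begin{prop}\label{prop:lower}
Over all estimators $Z$ with values in the correlation matrices,
$$\inf_Z\sup_{z\in\mathbb{U}_L^n}\E_z\ell(Z,z)\geq\exp\left(-(1+o(1))s_L^2\lambda^2\right).$$
\end{prop}

Conjugation by $\diag(z^*)$ preserves the feasible set of (\ref{eq:sdp}) and the law of $W$. We therefore take $z^*=\one$ when analyzing $\wh Z$.

\subsection{A Two-Sided Lemma}

The polygon $P_L$ is contained in the set $\{x:|x|\leq1,\ |\im x|\leq\kappa(1-\re x)\}$, and the two sets agree near $x=1$. This leads to the following definition. A vector $\theta\in\mathbb{R}^n$ and vectors $u_1,\dots,u_n$ in a complex Euclidean space of any finite dimension form an \emph{admissible pair} if
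\begin{equation}
\left|\theta_k-\theta_j+\im\ip{u_j}{u_k}\right|\leq\frac\kappa2\|u_j-u_k\|^2\quad\text{for all }jk\in E.\label{eq:adm}
\end{equation}
The \emph{profile} of the pair is $y=r+i\theta\in\mathbb{C}^n$, where $r_j=\|u_j\|^2/2$. Its \emph{cost} is $R(y)=\sum_jr_j$. Let $\K$ be the set of profiles, and let $\K_0$ consist of those with $\sum_j\theta_j=0$. For $\xi\in\mathbb{C}^n$, define
$$D_t(\xi)=\sup\left\{(\xi,y)-tR(y):y\in\K_0,\ \|y\|\leq1\right\}.$$
The next lemma is deterministic. It shows that this function of the row sums of the data controls the error from both sides.

\begin{lemma}\label{lem:key}
Let $M=(A\circ Y)/(np)$, $\eta=\|M-J/n\|_{\rm op}$ and $\xi=\one-M\one$. If $4\eta\leq\delta<1$, every solution of (\ref{eq:sdp}) satisfies
$$\frac16D_{1+\eta}(\xi)-\frac13\left\|(|\xi|-3)_+\right\|\leq\sqrt{n\ell}\leq\frac4\delta D_{1-\delta}(\xi),$$
where the modulus and the positive part are taken entrywise.
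\end{lemma}

\subsection{Statistical Error of SDP}

The vector $\lambda\xi$ behaves like $g$. We thus attach three quantities to the graph:
$$\Psi_G(t)=\frac1n\E D_t(g)^2,\qquad \Gamma(G)=\sup_{y\in\K_0,\,R(y)\leq1}\|y\|,\qquad w(G)=\E\sup_{y\in\K_0,\,R(y)\leq1}(g,y).$$
None of them involves $p$ or $\sigma$. Functionals similar to $\Psi_G$ are familiar from convex denoising and compressed sensing \cite{ALMT,OH}.

\begin{thm}\label{thm:main}
Fix $\delta\in(0,1)$. For any sequence of graphs $G$, the following hold for all solutions of (\ref{eq:sdp}).
\begin{enumerate}
\item $\ell=O_{\mathbb{P}}\left(\lambda^{-2}\Psi_G((1-\delta)\lambda)\right)$.
\item If $n\Psi_G((1+\delta)\lambda)\to\infty$, then $\ell\geq\frac1{40}\lambda^{-2}\Psi_G((1+\delta)\lambda)$ w.h.p.
\item We have $\wh Z=z^*z^{*\HH}$ w.h.p.\ if $w(G)=o(\lambda)$, and also if both $\Gamma(G)$ and $n\Psi_G((1-\delta)\lambda)$ are bounded.
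\end{enumerate}
\end{thm}

Since $\Psi_G\leq1$, the order $\lambda^{-2}$ of \cite{GZ} holds for every graph. The factor $\Psi_G$ is the gain due to the constraints.

\section{Implications on the Number of Constraints}\label{sec:number}

We call a sequence of graphs an \emph{expander} if its degrees are bounded and $\gamma(G)$ is bounded away from zero. For expanders, $\Gamma(G)$ is bounded and governs the exponent.

\begin{thm}\label{thm:exp}
Let $G$ be an expander, write $\Gamma=\Gamma(G)$, and fix $\epsilon>0$. Then w.h.p.
$$\ell\leq\exp\left(-(1-o(1))\lambda^2/\Gamma^2\right),$$
and $\wh Z=z^*z^{*\HH}$ w.h.p.\ if $\lambda^2\geq(1+\epsilon)\Gamma^2\log n$. If $G$ is also vertex-transitive and $\lambda^2\leq(1-\epsilon)\Gamma^2\log n$, then $\ell\geq\exp(-(1+o(1))\lambda^2/\Gamma^2)$ w.h.p.
\end{thm}

The following lower bounds make no assumption on degrees or connectivity.

\begin{thm}\label{thm:nec}
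\begin{enumerate}
\item If $|E|\leq n$ and $\lambda^2=o(n)$, then $\ell\geq c\lambda^{-4}$ w.h.p. If in addition $G$ is a star, then $\ell\geq c\lambda^{-2}$ w.h.p.
\item Let $|E|\leq\rho n$ for a fixed integer $\rho\geq1$, and put
$$I_\rho=s_L^2\left(\frac{2\rho+c_L^2}{2\rho+2c_L^2}\right)^2.$$
If $I_\rho\lambda^2\leq(1-\epsilon)\log n$ for a fixed $\epsilon>0$, then $\ell\geq\exp(-(1+o(1))I_\rho\lambda^2)$ w.h.p.
\end{enumerate}
\end{thm}

In particular, constraining every phase against one reference phase does not improve the rate. Also, $I_\rho<s_L^2$ whenever $L\geq3$. Random regular graphs match $I_\rho$ up to and including the term of order $1/\rho$.

\begin{thm}\label{thm:suf}
Each of the following holds w.h.p.
\begin{enumerate}
\item For every $\epsilon>0$, some graph with at most $(1+\epsilon)n$ edges gives $\ell\leq\exp(-c_\epsilon\lambda^2)$.
\item Let $G$ be a uniformly random $2\rho$-regular graph. For every sufficiently large fixed $\rho$,
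$$\ell\leq\exp\left(-\frac{(1-o(1))s_L^2\lambda^2}{1+c_L^2/\rho+C\rho^{-3/2}}\right),$$
where $C$ is absolute. If $L=2$ and $\rho\geq4$, then $\ell\leq\exp(-(1-o(1))\lambda^2)$.
\item If $m_n/n\to\infty$, some graph with at most $m_n$ edges gives $\ell\leq\exp(-(1-o(1))s_L^2\lambda^2)$. It gives $\wh Z=z^*z^{*\HH}$ if $s_L^2\lambda^2\geq(1+\epsilon)\log n$ for a fixed $\epsilon>0$. The same is true of the complete graph.
\end{enumerate}
\end{thm}

For $L=2$, all but $4n$ of the equations that define the real SDP can therefore be dropped without changing its exponent or the leading order of its exact recovery threshold. We do not know the smallest constant that can replace $4$.

\section{SDP with Constraints on a Lattice}\label{sec:lattice}

Fix $\nu\geq1$, and let $G$ be the nearest-neighbor graph on $(\mathbb{Z}/m\mathbb{Z})^\nu$, with $n=m^\nu$. Put $\lambda_1=\sqrt n$, $\lambda_2=(\log n)^{3/4}$, and $\lambda_\nu=\sqrt{\log n}$ for $\nu\geq3$.

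\begin{thm}\label{thm:torus}
If $\lambda/\lambda_\nu\to\infty$, then $\wh Z=z^*z^{*\HH}$ w.h.p. If $\lambda/\lambda_\nu\to0$, then w.h.p.
\begin{align*}
c\lambda^{-4}&\leq\ell=O_{\mathbb{P}}(\lambda^{-4}) &&\text{for }\nu=1,\\
\exp(-C\lambda^{4/3})&\leq\ell\leq\exp(-c\lambda^{4/3}) &&\text{for }\nu=2,\\
\exp(-C\lambda^{2})&\leq\ell\leq\exp(-c\lambda^{2}) &&\text{for }\nu\geq3.
\end{align*}
\end{thm}

Thus the cycle is rate-optimal among graphs with $n$ edges. The two-dimensional torus has $2n$ edges, yet it needs $\lambda^2$ of order $(\log n)^{3/2}$ for exact recovery. An expander with fewer edges needs only order $\log n$.

The power $4/3$ is the one that Ding and Wirth \cite{DW} found for the correlation length of the planar random field Ising model. We derive it from their lattice animal estimate, which they trace to Leighton and Shor \cite{LS} and Talagrand \cite{Tal}. The corresponding logarithmic power $3/4$ also appears in planar total variation denoising \cite{TZ}. Theorems \ref{thm:nec}, \ref{thm:suf} and \ref{thm:torus} together imply Theorem \ref{thm:intro}.

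\section{Proofs}\label{sec:pf}

We first collect elementary properties of $\K$. We then prove the general results, and finally estimate $\Psi=\Psi_G$ for each class of graphs.

\subsection{Some Auxiliary Lemmas}

Rescaling and taking orthogonal direct sums of the $u_j$ show that $\K$ is a convex cone. It is invariant under adding a constant to $\theta$, and it shrinks when edges are added. The function $D_t$ is nonnegative, convex and $1$-Lipschitz in $\xi$, and nonincreasing in $t$. It does not depend on the mean of $\im\xi$. For $x>0$ and a real vector $b$ with $\|b\|_\infty\leq x$,
\begin{equation}
xD_t(\xi)=D_{xt}(x\xi),\qquad D_{t+x}(\xi)\leq D_t(\xi+b)\leq D_{t-x}(\xi).\label{eq:shift}
\end{equation}
Orthogonal $u_j$ show that $\K_0$ contains all nonnegative real vectors. Hence, for every graph,
\begin{equation}
\Psi(t)\geq\E(\alpha_1-t)_+^2=\exp(-(1+o(1))t^2)\quad\text{as }t\to\infty.\label{eq:trivial}
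\end{equation}

\begin{lemma}\label{lem:edge}
If $r+i\theta\in\K$ and $jk\in E$, then
$$s_L|\theta_j-\theta_k|\leq c_L(r_j+r_k)+2\sqrt{r_jr_k}\leq2(r_j+r_k).$$
\end{lemma}
\begin{proof}
The right side of (\ref{eq:adm}) is $\kappa(r_j+r_k-\re\ip{u_j}{u_k})$. Use $|\kappa\re x\pm\im x|\leq|x|/s_L$ and $|\ip{u_j}{u_k}|\leq2\sqrt{r_jr_k}$.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose a pair $(\theta,u)$ violates (\ref{eq:adm}) by the amount $v_e\geq0$ on each edge $e$. Then $r'+i\theta\in\K$, where $r'_j=\frac12\|u_j\|^2+\frac12\sum_{e\ni j}v_e$.
\end{lemma}
\begin{proof}
For each $e=jk$, add a coordinate in which $u_j$ equals $\sqrt{v_e}$, $u_k$ equals $\pm i\sqrt{v_e}$, and all other vectors vanish. With the right sign, this lowers the left side of (\ref{eq:adm}) on $e$ by $v_e$. It changes no other left side and lowers no right side.
\end{proof}

\begin{lemma}\label{lem:test}
For any square-integrable random $y\in\K$, possibly depending on $g$,
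$$n\Psi(t)+\tfrac12\geq\E\left[2(g,y)-2tR(y)-\|y\|^2\right].$$
\end{lemma}
\begin{proof}
Write $y=y_0+ix\one$ with $y_0\in\K_0$ and $x\in\mathbb{R}$. The bracket is at most
$$2D_t(g)\|y_0\|-\|y_0\|^2+2x\beta([n])-nx^2\leq D_t(g)^2+\beta([n])^2/n.\qedhere$$
\end{proof}

We also use \emph{Gaussian comparison}: the expectation of a convex function of a centered Gaussian vector is monotone in the covariance matrix. This follows from Jensen's inequality.

\subsection{Proof of Lemma \ref{lem:key}}

\paragraph{Step 1: The profile of the solution.} Write $\wh Z=V^\HH V$ and $\mu=n^{-1}\sum_jV_j=\|\mu\|a$ with $\|a\|=1$. This $a$ attains the minimum in (\ref{eq:loss}). Put $u_j=V_j-a$, $U=(u_1,\dots,u_n)$, $r_j=\|u_j\|^2/2$, $\theta_j=\im\ip a{u_j}$ and $y=r+i\theta$. Since $\|V_j\|=1$, we have $\ip a{u_j}=-\bar y_j$, and so
\begin{equation}
\wh Z_{jk}-1=-y_j-\bar y_k+\ip{u_j}{u_k}.\label{eq:expand}
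\end{equation}
The two sides of (\ref{eq:adm}) equal $|\im\wh Z_{jk}|$ and $\kappa(1-\re\wh Z_{jk})$, so the pair is admissible. Also $\sum_j\theta_j=0$. With $R=R(y)$, we have
$$y\in\K_0,\qquad R=n(1-\|\mu\|)=n\ell/2,\qquad\|y\|^2\leq\|U\|_{\rm F}^2=n\ell,\qquad|y_j|\leq2.$$

\paragraph{Step 2: The upper bound.} Optimality gives $\Tr(M\wh Z)\geq\Tr(MJ)$. Hence $n\|\mu\|^2+\eta n\geq n-\eta n$, and $R/n\leq1-\|\mu\|^2\leq2\eta$. By (\ref{eq:expand}) and $\|\sum_ju_j\|=R$,
$$0\leq\Tr(M(\wh Z-J))=-2(M\one,y)+\Tr(MU^\HH U)\leq-2R+2(\xi,y)+\frac{R^2}n+2\eta R.$$
Therefore $(\xi,y)\geq(1-2\eta)R$, and
\begin{equation}
\frac\delta2R\leq(\xi,y)-(1-\delta)R\leq D_{1-\delta}(\xi)\|y\|.\label{eq:basic}
\end{equation}
The upper bound follows from Step 1.

\paragraph{Step 3: A first-order condition at $\wh Z$.} The set $P_L$ is the convex hull of a group, so it is closed under multiplication. By the Schur product theorem, $\wh Z\circ Z$ is feasible whenever $Z$ is. Define $\wh M_{kj}=M_{kj}\wh Z_{jk}$. Then
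\begin{equation}
\Tr(\wh MZ)=\Tr(M(\wh Z\circ Z))\leq\Tr(M\wh Z)=\Tr(\wh MJ)\quad\text{for all feasible }Z.\label{eq:schur}
\end{equation}
Since $M+\eta I_n\succeq0$, the Schur product theorem also gives $\wh M+\eta I_n\succeq0$.

Take any admissible pair $(\theta',u')$ with profile $y'$. Let $Z^\epsilon$ be the Gram matrix of the vectors $(1+i\epsilon\theta'_j,\sqrt\epsilon\,u'_j)$ after normalization to unit length. As $\epsilon\downarrow0$,
$$Z^\epsilon_{jk}=1+\epsilon\left(-y_j'-\bar y_k'+\ip{u'_j}{u'_k}\right)+O(\epsilon^2).$$
Before normalization, the imaginary part of the $(j,k)$ entry is exactly $\epsilon(\theta'_k-\theta'_j+\im\ip{u'_j}{u'_k})$. If $L=2$, this vanishes on $E$, so $Z^\epsilon$ is feasible. If $L\geq3$ and all inequalities (\ref{eq:adm}) are strict, the expansion shows that $Z^\epsilon$ is feasible for small $\epsilon$. In both cases, (\ref{eq:schur}) gives
$$0\geq-2(\wh M\one,y')+\Tr(\wh MU'^\HH U')\geq-2(\wh M\one,y')-2\eta R(y').$$
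For $L\geq3$, any admissible pair becomes strict if each $u_j'$ receives an arbitrarily small component in a new direction of its own. By continuity, $(\one-\wh M\one,y')\leq(1+\eta)R(y')$ on all of $\K$. That is,
$$D_{1+\eta}(\one-\wh M\one)=0.$$

\paragraph{Step 4: The lower bound.} By the Lipschitz property, $D_{1+\eta}(\xi)\leq\|\wh M\one-M\one\|$. Since $\wh Z_{jk}-1=\ip{u_j}{V_k}-\bar y_k$,
$$(\wh M\one-M\one)_k=\ip{(UM)_k}{V_k}-(1-\xi_k)\bar y_k.$$
The first terms form a vector of norm at most $\|UM\|_{\rm F}\leq2\sqrt{n\ell}$. The second term has modulus at most $4|y_k|+2(|\xi_k|-3)_+$. Thus $D_{1+\eta}(\xi)\leq6\sqrt{n\ell}+2\|(|\xi|-3)_+\|$. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:lower}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \cite[Lemmas 5.1 and 5.2]{GZ}, w.h.p.\ all degrees of $A$ are $np+O(\sqrt{np\log n})$, and $\|A-\E A\|_{\rm op}$ and $\|A\circ W\|_{\rm op}$ are $O(\sqrt{np})$. In particular $\eta=o(1)$ w.h.p. Condition on an $A$ that satisfies the first two bounds. Then
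$$\xi=b+\zeta/\lambda,\qquad b=\one-\frac{A\one}{np},\qquad\zeta=-\frac{(A\circ W)\one}{\sqrt{np}},$$
where $b$ is real and $\|b\|_\infty=o(1)$. The vectors $\re\zeta$ and $\im\zeta$ are independent centered Gaussians. Their covariances are, respectively,
$$\frac{\diag(A\one)\pm A}{2np}=\frac12\left(I_n\pm\frac Jn\right)+o(1)$$
in operator norm. The entries of $\im\zeta$ sum to zero.

The mean of the entries of $\zeta$ is real and $O_{\mathbb{P}}(n^{-1/2})$. By (\ref{eq:shift}), w.h.p.
\begin{equation}
\lambda D_{1-\delta/4}(\xi)\leq D_{(1-\delta/2)\lambda}(\Pi\zeta).\label{eq:up}
\end{equation}
The covariance of $\Pi\zeta$ is at most $1+o(1)$ times that of $g$. By Gaussian comparison and (\ref{eq:shift}), the right side of (\ref{eq:up}) has second moment at most $(1+o(1))n\Psi((1-\delta)\lambda)$. Lemma \ref{lem:key} and Markov's inequality give the first claim.

If $w(G)=o(\lambda)$, the same comparison gives $\sup_{y\in\K_0,R(y)\leq1}(\Pi\zeta,y)=o_{\mathbb{P}}(\lambda)$, so the right side of (\ref{eq:up}) is zero w.h.p. If instead $\Gamma(G)$ and $n\Psi((1-\delta)\lambda)$ are bounded, then $D_{1-\delta/4}(\xi)=o_{\mathbb{P}}(1)$. Now (\ref{eq:basic}), with $\delta/4$ for $\delta$, and $\|y\|\leq\Gamma(G)R$ force $R=0$. This proves the third claim.

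For the second claim, put $X=D_{(1+\delta/2)\lambda}(\zeta)$, so that $\lambda D_{1+\eta}(\xi)\geq X$ w.h.p. The covariance of $\zeta$ is at least $1-o(1)$ times that of $\alpha+i\Pi\beta$, and $D_t(\alpha+i\Pi\beta)=D_t(g)$. Hence
$$\E X^2\geq(1-o(1))n\Psi((1+\delta)\lambda)\to\infty.$$
The Gaussian Poincar\'e inequality gives $\mathrm{Var}(X)\leq2$. Thus $X^2\geq(1-o(1))n\Psi((1+\delta)\lambda)$ w.h.p. Finally, by the Gaussian tail and (\ref{eq:trivial}),
$$\lambda^2\E\|(|\xi|-3)_+\|^2\leq\sum_j\E(|\zeta_j|-2.9\lambda)_+^2\leq ne^{-8\lambda^2}=o\big(n\Psi(2\lambda)\big).$$
The claim follows from Lemma \ref{lem:key}, since $1/36>1/40$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By \cite[Lemma 5.6]{GZ}, $2\ell(Z,z)\geq n^{-2}\|Z-zz^\HH\|_{\rm F}^2$. Draw $z$ uniformly and fix $j\neq k$. Reveal all coordinates except $z_k$, and a randomly chosen pair of adjacent roots of unity that contains $z_k$. The two remaining values of $z_j\bar z_k$ are equally likely and are $2s_L$ apart. Given $A$, the best test between them errs with probability $\mathbb{P}(\mathcal{N}(0,1)>s_L\sqrt{2(A\one)_k}/\sigma)$. As $(A\one)_k\leq(1+o(1))np$ w.h.p., we get $\E|Z_{jk}-z_j\bar z_k|^2\geq\exp(-(1+o(1))s_L^2\lambda^2)$. Sum over $j\neq k$.
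\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}

We show that, as $n,t\to\infty$,
\begin{equation}
\Psi(t)\leq\exp(-(1-o(1))t^2/\Gamma^2),\label{eq:psi-exp}
\end{equation}
and that $\Psi(t)+\frac1{2n}\geq\exp(-(1+o(1))t^2/\Gamma^2)$ in the vertex-transitive case. Theorem \ref{thm:main}, with $\delta$ arbitrarily small, then gives the result.

\paragraph{Step 1: An $\ell_1$ bound.} Every set satisfies $|\partial S|\geq\gamma(G)|S|(n-|S|)/n$. Integrating over the level sets of a centered $\theta$ gives
$$\sum_{jk\in E}|\theta_j-\theta_k|\geq\frac{\gamma(G)}n\sum_{j<k}|\theta_j-\theta_k|\geq\frac{\gamma(G)}2\|\theta\|_1.$$
By Lemma \ref{lem:edge} and the degree bound, $\|y\|_1\leq C_0R(y)$ on $\K_0$. In particular $1\leq\Gamma\leq C_0$.

\paragraph{Step 2: Localization.} Let $(\theta,u)$ be admissible with profile $y$. For $T\subset[n]$ and an integer $K\geq1$, let $T^K$ be the set of vertices within distance $K$ of $T$. Put $\chi_j=(1-\mathrm{dist}(j,T)/K)_+$, $\theta'_j=\chi_j^2\theta_j$ and $u'_j=\chi_ju_j$. Then
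\begin{align*}
\theta'_k-\theta'_j+\im\ip{u_j'}{u_k'}&=\chi_j\chi_k\big(\theta_k-\theta_j+\im\ip{u_j}{u_k}\big)+(\chi_k-\chi_j)(\chi_j\theta_j+\chi_k\theta_k),\\
\tfrac12\|u'_j-u'_k\|^2&=\tfrac12\chi_j\chi_k\|u_j-u_k\|^2+(\chi_j-\chi_k)(\chi_jr_j-\chi_kr_k).
\end{align*}
So $(\theta',u')$ violates (\ref{eq:adm}) only on edges inside $T^K$, and by at most $(1+\kappa)(|y_j|+|y_k|)/K$. Lemma \ref{lem:repair} yields $\tilde y\in\K$, supported on $T^K$, with
\begin{equation}
\|\tilde y\|\geq\|y_T\|,\qquad R(\tilde y)\leq\sum_{j\in T^K}\left(r_j+\frac{C_1}K|y_j|\right),\label{eq:local}
\end{equation}
where $C_1$ does not depend on $K$ or $T$. If $K$ and $|T|$ are bounded, centering $\im\tilde y$ changes $\|\tilde y\|^2$ by a factor $1-O(1/n)$. In that case $\|\tilde y\|\leq(1+O(1/n))\Gamma R(\tilde y)$.

\paragraph{Step 3: The upper bound.} Fix $\epsilon\in(0,1/2)$, $\tau=\epsilon/(2C_0)$ and $K\geq4C_0C_1/\epsilon$. Split the set $\{j:|g_j|>\tau t\}$ into clusters by linking vertices at distance at most $2K$. The sets $T^K$ of distinct clusters are disjoint. Call a cluster $T$ good if $\|g_T\|\leq(1-\epsilon)t/\Gamma$, and bad otherwise. A good cluster has at most $\tau^{-2}$ vertices.

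Let $g'$ be $g$ with the bad clusters set to zero. For $y\in\K_0$ and large $n$, Steps 1 and 2 give
$$(g',y)\leq\tau t\|y\|_1+\frac{(1-\epsilon)t}{\Gamma}\sum_{T\text{ good}}\|y_T\|\leq\left[\frac\epsilon2+(1-\epsilon)\left(1+\frac\epsilon4\right)(1+O(1/n))\right]tR(y)\leq tR(y).$$
Hence $D_t(g')=0$ and $D_t(g)\leq\|g-g'\|$.

A vertex $j$ of a bad cluster lies in a linked set $T'$ with $|T'|\leq\tau^{-2}+1$ and $\|g_{T'}\|>(1-\epsilon)t/\Gamma$. Indeed, take the whole cluster if it is small enough, and a linked subset of size $\lfloor\tau^{-2}\rfloor+1$ otherwise. The degrees are bounded, so there are boundedly many candidates $T'\ni j$. The chi-squared tail bound gives
$$\Psi(t)\leq n^{-1}\E\|g-g'\|^2\leq Ct^C\exp(-(1-\epsilon)^2t^2/\Gamma^2)\quad\text{for }t\geq1.$$
This proves (\ref{eq:psi-exp}).

\paragraph{Step 4: The lower bound.} Choose $y\in\K_0$ with $R(y)\leq1$ and $\|y\|^2\geq\Gamma^2-\epsilon$. By Step 1, the set $T=\{j:|y_j|\geq\epsilon/C_0\}$ has bounded size, and $\|y_T\|^2\geq\Gamma^2-2\epsilon$. The profile $\tilde y$ in (\ref{eq:local}) has bounded support and norm, and it satisfies $R(\tilde y)\leq1+\epsilon$ and $\|\tilde y\|^2\geq\Gamma^2-2\epsilon$.

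By vertex-transitivity, the image of $T^K$ under a random automorphism meets a given set $S$ with probability at most $|T^K||S|/n$. We can thus choose greedily $cn$ images $\tilde y^{(l)}$ of $\tilde y$ with disjoint supports. Apply Lemma \ref{lem:test} to the sum of those images for which $(g,\tilde y^{(l)})\geq tR(\tilde y)+\|\tilde y\|^2$. Since $(g,\tilde y^{(l)})\sim\mathcal{N}(0,\|\tilde y\|^2/2)$,
$$\Psi(t)+\frac1{2n}\geq\exp\left(-(1+o(1))\frac{(1+\epsilon)^2t^2}{\Gamma^2-2\epsilon}\right).$$
As $\epsilon$ is arbitrary, the proof is finished. \qed

\subsection{Proof of Theorem \ref{thm:suf}}

\begin{lemma}\label{lem:gamma}
If $L=2$ and $\gamma(G)\geq2$, then $\Gamma(G)=1$. There are absolute constants $d_0,C$ such that, for all $L$ and $d\geq d_0$, every $d$-regular graph with $\gamma(G)\geq d-2\sqrt d$ satisfies
$$s_L^2\Gamma(G)^2\leq1+2c_L^2/d+Cd^{-3/2}.$$
\end{lemma}
\begin{proof}
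Let $y=r+i\theta\in\K_0$ with $R(y)=1$. For $L=2$, Lemma \ref{lem:edge} gives $\|\theta\|^2\leq\frac4{\gamma(G)}\sum_{jk\in E}r_jr_k\leq2\sum_{j<k}r_jr_k$. Hence $\|y\|^2\leq(\sum_jr_j)^2=1$.

In general, put $\phi=s_L\theta$, $Q=s_L^2\|r\|^2+\|\phi\|^2$, and $r_o=\max_jr_j=1-v$. We have $\sum_{jk\in E}r_jr_k\leq1/2$ and $\sum_{jk\in E}(r_j+r_k)^2\leq d\|r\|^2+1$. By Lemma \ref{lem:edge},
$$\|\phi\|\leq\frac{c_L\sqrt d\,\|r\|+3}{\sqrt{\gamma(G)}}\leq c_L\|r\|+\frac C{\sqrt d}.$$
So $Q\leq\|r\|^2+C_2/\sqrt d\leq1-v+C_2/\sqrt d$, and we may assume $v\leq C_2/\sqrt d$.

Add a constant to $\phi$ so that $\sum_{j\neq o}\phi_j=0$. This can only increase $Q$. Deleting a vertex lowers $\gamma$ by at most one \cite{Fie}, so $\gamma(G-o)\geq d/2$. Lemma \ref{lem:edge} on the edges of $G-o$ gives
$$\sum_{j\neq o}\phi_j^2\leq\frac2d\cdot8d\sum_{j\neq o}r_j^2\leq16v^2.$$
Averaging Lemma \ref{lem:edge} over the $d$ edges at $o$ gives
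$$|\phi_o|\leq\frac1d\sum_{k\sim o}\left(|\phi_k|+c_L(r_o+r_k)+2\sqrt{r_k}\right)\leq c_L(1-v)+x,\qquad x=2\sqrt{\frac vd}+\frac{5v}{\sqrt d}.$$
Using $\|r\|^2\leq(1-v)^2+v^2$ and $v\leq C_2/\sqrt d$, we obtain
$$Q\leq(1-v)^2+2c_Lx+x^2+17v^2\leq1-\left(2-\frac C{\sqrt d}\right)v+4c_L\sqrt{\frac vd}\leq1+\frac{4c_L^2}{d(2-C/\sqrt d)}.\qedhere$$
\end{proof}

By Friedman's theorem \cite{Fri}, for fixed even $d\geq4$ and $\epsilon>0$, the second adjacency eigenvalue of a random $d$-regular graph is w.h.p.\ at most $2\sqrt{d-1}+\epsilon$. Hence $\gamma(G)\geq d-2\sqrt d$ w.h.p., and this exceeds $2$ when $d\geq8$. The second claim follows from Lemma \ref{lem:gamma} and Theorem \ref{thm:exp} with $d=2\rho$.

For the third claim, fix such a graph $G_{n,d}$ for each even $d\geq d_0$ and all large $n$. Let $G$ be the union of the available $G_{n,d}$ with $d\leq\sqrt{m_n/n}$, which has at most $m_n$ edges, or let $G$ be complete. For each fixed $d$, eventually $G\supset G_{n,d}$. Then $\Psi_G\leq\Psi_{G_{n,d}}$ and $\Gamma(G)\leq\Gamma(G_{n,d})$. Apply (\ref{eq:psi-exp}), Lemma \ref{lem:gamma} and Theorem \ref{thm:main} with $d$ arbitrarily large.

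For the first claim, we may assume $\epsilon<1$. Take an $8$-regular expander on $\lfloor\epsilon n/4\rfloor$ vertices, and attach the other vertices to it as leaves, as evenly as possible. The result has bounded degrees and at most $(1+\epsilon)n$ edges. It is an expander: center $\theta$ on the core, and use $\theta_k^2\leq2\theta_j^2+2(\theta_j-\theta_k)^2$ for a leaf $k$ attached to $j$. Theorem \ref{thm:exp} applies. \qed

\subsection{Proof of Theorem \ref{thm:nec}}

By Theorem \ref{thm:main}, it suffices to bound $\Psi$ from below. We do so by Lemma \ref{lem:test}.

\paragraph{Step 1: Graphs with $\rho n$ edges.} Let $d=2\rho$. At least $n/(d+1)$ vertices have degree at most $d$, and among them there is an independent set $I$ of size at least $n/(d+1)^2$. Put $\tau=c_L/d$ and $\theta_0=(c_L+2\tau)/(2s_L)$. For $S\subset I$, define scalars
$$(\theta_j,u_j)=\begin{cases}(\theta_0,1),&j\in S,\\ (0,\tau(-c_L+is_L)),&j\text{ is adjacent to }S,\\(0,0),&\text{otherwise.}\end{cases}$$
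On an edge that meets $S$, the left side of (\ref{eq:adm}) is $\theta_0-\tau s_L=\frac\kappa2(1+2\tau c_L)$, and the right side is $\frac\kappa2(1+2\tau c_L+\tau^2)$. On other edges the left side is zero. So the pair is admissible.

Its profile $y$ equals $y_0=\frac12+i\theta_0$ on $S$ and vanishes on $I\setminus S$. It satisfies $\|y\|^2\leq C_3|S|$ and $R(y)\leq R_0|S|$, where $R_0=\frac12(1+c_L^2/d)$. Moreover
$$4s_L^2|y_0|^2=s_L^2+c_L^2(1+2/d)^2\geq(1+2c_L^2/d)^2,$$
so $R_0^2/|y_0|^2\leq I_\rho$. Take $S=\{j\in I:\re(\bar g_jy_0)\geq tR_0+C_3\}$. The entries of $g$ outside $I$ are independent of $y$ and contribute nothing to $\E(g,y)$. Hence
$$n\Psi(t)+\tfrac12\geq C_3\E|S|\geq n\exp(-(1+o(1))I_\rho t^2),$$
which proves the second claim.

\paragraph{Step 2: Bypassing a set of vertices.} Suppose $\theta$ vanishes on $O\subset[n]$ and is constant on each component of $G-O$. Suppose also that every $k$ with $\theta_k\neq0$ has at most five neighbors in $O$. For $o\in O$, let $h_o=(\sum_{k\sim o}\theta_k^2)^{1/2}$, and take orthonormal vectors $e_o$. Define
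$$u_o=\sqrt{h_o}\,e_o\quad(o\in O),\qquad u_k=-i\theta_k\sum_{o\in O:\,o\sim k,\,h_o>0}h_o^{-1/2}e_o\quad(k\notin O).$$
The left side of (\ref{eq:adm}) vanishes on every edge. Since $r_o=h_o/2$ and $r_k\leq5|\theta_k|/2$, the profile satisfies
\begin{equation}
R(y)=\sum_{o\in O}h_o,\qquad\|y\|^2\leq9\|\theta\|^2.\label{eq:hub}
\end{equation}
Whenever $\theta$ depends only on $\beta$, we have $\E(g,y)=\E(\beta,\theta)$.

For a star, let $O$ be the center and $\theta_k=\beta_k/9$ on the leaves. Then $R(y)=\|\theta\|$, and Lemma \ref{lem:test} gives $n\Psi(t)+\frac12\geq cn-Ct\sqrt n$. This proves the claim about stars.

\paragraph{Step 3: Graphs with $n$ edges.} We show that $n\Psi(t)+\frac12\geq cn/t^2$ for $t\geq1$. Let $N=\lceil144t^2\rceil+4$, and let $q$ be the number of components of $G$. Taking $u=0$ and $\theta$ equal to the componentwise mean of $\beta$ gives $n\Psi(t)+\frac12\geq q/2$. So we may assume $q\leq n/(8N)$.

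Fix a rooted spanning forest with $q$ trees. It omits at most $q$ edges of $G$. As long as possible, pick a lowest vertex $o$ with at least $N$ remaining proper descendants. The subtrees of its children have at most $N$ vertices each. Remove some of them, of total size in $[N,2N)$, and call their union a \emph{piece} with anchor $o$. At most $qN$ vertices remain at the end, so the number $k_0$ of pieces is at least $n/(4N)\geq2q$.

Let $O$ consist of the anchors and the endpoints of the omitted edges. Then $|O|\leq2k_0$, so at least $k_0/2$ pieces contain at most four vertices of $O$. We use only these pieces. For such a piece $P$, every neighbor of a vertex of $P\setminus O$ lies in $P$ or is the anchor of $P$. Hence the components $S_1,S_2,\dots$ of $P\setminus O$ are components of $G-O$, and together they touch at most five vertices of $O$. All their edges belong to the forest, so each $S_l$ sends at most one edge to any vertex of $O$.

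Let $\theta$ equal $x_{P,l}$ on $S_l$, and zero outside these sets. With $b_P=(\beta(S_l))_l$, (\ref{eq:hub}) gives
$$2(\beta,\theta)-2tR(y)-\|y\|^2\geq\sum_P\left(2(b_P,x_P)-10t\|x_P\|-18N\|x_P\|^2\right).$$
If $\|b_P\|\geq6t$, take $x_P$ in the direction of $b_P$ with length $t/(18N)$. The summand is then at least $t^2/(18N)\geq c$. Otherwise take $x_P=0$. We have $\E\|b_P\|^2\geq(N-4)/2\geq72t^2$ and $\E\|b_P\|^4\leq3(\E\|b_P\|^2)^2$. By the Paley--Zygmund inequality, $\|b_P\|\geq6t$ with probability at least $1/12$. Therefore $n\Psi(t)+\frac12\geq ck_0\geq cn/t^2$. \qed

\subsection{Proof of Theorem \ref{thm:torus}}

By Theorem \ref{thm:main}, it suffices to show that $w(G)\leq C\lambda_\nu$, and to estimate $\Psi(t)$ for $t\to\infty$ with $t=o(\lambda_\nu)$.

\paragraph{Step 1: Flows.} A flow is an antisymmetric function $B$ on oriented edges, with $(\dv B)_j=\sum_{k\sim j}B_{jk}$. By Lemma \ref{lem:edge}, every $y=r+i\theta\in\K$ satisfies
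$$(\dv B,\theta)=\sum_{jk\in E}B_{jk}(\theta_j-\theta_k)\leq\frac{4\nu}{s_L}\|B\|_\infty R(y).$$
Put $b=s_Lt/(8\nu)$. It follows that
\begin{align}
\Psi(t)&\leq\E(\alpha_1-t/2)_+^2+\frac1n\E\min_{\|B\|_\infty\leq b}\|\Pi\beta-\dv B\|^2,\label{eq:flow}\\
w(G)&\leq C\sqrt{\log n}+C\,\E\min\{\|B\|_\infty:\dv B=\Pi\beta\}.\label{eq:flow-w}
\end{align}
The first term in (\ref{eq:flow}) is at most $e^{-ct^2}$. By the max-flow min-cut theorem, if $x$ sums to zero on a connected multigraph, then
\begin{equation}
\min\{\|B\|_\infty:\dv B=x\}=\max_S|x(S)|/|\partial S|,\label{eq:mincut}
\end{equation}
where $S$ ranges over nonempty proper subsets.

\paragraph{Step 2: Dimension one.} The lower bound is in Theorem \ref{thm:nec}. The partial sums of $\Pi\beta$ define a flow, so (\ref{eq:flow-w}) gives $w(G)\leq C\sqrt n$.

Let $B$ attain the minimum in (\ref{eq:flow}), and let $\phi=\Pi\beta-\dv B$. Optimality forces $B_{jk}=b$ on each edge with $\phi_j>\phi_k$. Suppose $\phi_v>0$, and let $I$ be the maximal arc around $v$ on which $\phi\geq\phi_v$. It is proper because $\phi$ sums to zero. Summing over $I$ gives $(\Pi\beta)(I)\geq|I|\phi_v+2b$. Thus $(\phi_v)_+\leq F(\Pi\beta)$, where
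$$F(x)=\max_{\text{proper arcs }I\ni v}\frac{(x(I)-2b)_+}{|I|}.$$
If $F(\beta)>x$, then one of the two random walks with steps $\beta_j-x$, running away from $v$ in either direction, exceeds $b$. By the exponential martingale bound, this has probability at most $2e^{-4bx}$. Gaussian comparison and symmetry give $\E\phi_v^2\leq2\E F(\beta)^2\leq1/(2b^2)$. Hence $\Psi(t)\leq C/t^2$.

\paragraph{Step 3: Dimension at least three.} The lower bound is (\ref{eq:trivial}). For the upper bound we use the electrical flow, as is done for total variation denoising in \cite{HR}. Let $\Delta$ be the Laplacian of $G$, let $\psi=\Delta^+\beta$, and put $B_{jk}=\psi_j-\psi_k$. Then $\dv B=\Pi\beta$. By edge-transitivity and the explicit spectrum of the torus,
$$\mathrm{Var}(B_{jk})=\frac{\Tr\Delta^+}{2\nu n}\leq\frac{Cm^2}n\sum_{x\in\mathbb{Z}^\nu:\,0<\|x\|_\infty\leq m}\|x\|^{-2}\leq C.$$
So $w(G)\leq C\sqrt{\log n}$. Truncating $B$ at $\pm b$ leaves a residual of squared norm at most $C\sum_e(|B_e|-b)_+^2$. By (\ref{eq:flow}), $\Psi(t)\leq e^{-ct^2}$.

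\paragraph{Step 4: Dimension two.} We use \cite[Theorem 1.6]{DW}. It states that, for independent standard Gaussians $h_v$ on $\mathbb{Z}^2$ and $N\geq3$, the expected maximum of $h(S)/|\partial S|$ over connected sets $S\subset[-N,N]^2$ containing the origin lies between $c(\log N)^{3/4}$ and $C(\log N)^{3/4}$.

For a box $Q\subset\mathbb{Z}^2$ with side lengths in $[N,2N]$, put
$$X_Q=\max_{\emptyset\neq S\subset Q}|\beta(S)|/|\partial S|,$$
with the boundary taken in $\mathbb{Z}^2$. The maximum is attained on a connected set, since $\beta(S)$ and $|\partial S|$ are additive over components. As $|\partial S|\geq\sqrt{|S|}$, both $X_Q$ and the maxima in \cite{DW} are $1$-Lipschitz in the field. By Gaussian concentration, maximizing over the origin and the sign adds only $O(\sqrt{\log N})$ to the expectation. Thus, for large $N$,
\begin{equation}
c(\log N)^{3/4}\leq\E X_Q\leq C(\log N)^{3/4},\qquad\mathbb{P}(|X_Q-\E X_Q|>x)\leq2e^{-x^2}.\label{eq:animal}
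\end{equation}
In the next two paragraphs $N=n^{o(1)}$, and we partition the torus into such boxes.

\emph{Upper bound.} Take $N=\lfloor\exp(c_4t^{4/3})\rfloor$, with $c_4$ so small that $\E X_Q\leq b/2$. Suppose $X_Q\leq b$. Contract the exterior of $Q$ to one vertex and apply (\ref{eq:mincut}). This gives a flow bounded by $b$ whose divergence equals $\beta$ on $Q$. Keep only its values on the edges inside $Q$. The residual is then supported on at most $8N$ vertices and is at most $2b$ at each. If $X_Q>b$, use the zero flow on $Q$. Since $\|\Pi\beta-\dv B\|\leq\|\beta-\dv B\|$, (\ref{eq:flow}), (\ref{eq:animal}) and the Cauchy--Schwarz inequality give
$$\Psi(t)\leq e^{-ct^2}+\frac{32b^2}N+Ce^{-b^2/8}\leq\exp(-ct^{4/3}).$$

\emph{Lower bound.} Take $N=\lceil\exp(C_4t^{4/3})\rceil$, with $C_4$ so large that $\mathbb{P}(X_Q\geq t+1)\geq1/2$. In each box where this event occurs, let $S_Q$ attain $X_Q$, and set $\theta=x\,\mathrm{sign}(\beta(S_Q))$ on $S_Q$. Set $\theta=0$ elsewhere. Lemma \ref{lem:repair} with $u=0$ gives a profile $y$, depending only on $\beta$, with $R(y)\leq x\sum_Q|\partial S_Q|$ and $\|y\|^2\leq17x^2n$. There are at least $n/(4N^2)$ boxes, so Lemma \ref{lem:test} gives
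$$n\Psi(t)+\frac12\geq\frac{xn}{4N^2}-17x^2n.$$
The choice $x=1/(136N^2)$ yields $\Psi(t)\geq cN^{-4}\geq\exp(-Ct^{4/3})$.

\emph{Exact recovery.} In (\ref{eq:mincut}) with $x=\Pi\beta$, it suffices to take $|S|\leq n/2$. By Gaussian comparison, we may then replace $\Pi\beta$ by $\beta$. There are $n$ ways to cut the torus open into an $m\times m$ box, and on average the cut adds at most $4|S|/m$ edges to the boundary of $S$. This is at most $C|\partial S|$, by the isoperimetric inequality $|\partial S|\geq c\sqrt{|S|}$ on the torus. Hence $|\beta(S)|/|\partial S|\leq C\max_QX_Q$, with the maximum over these $n$ boxes. By (\ref{eq:animal}) and (\ref{eq:flow-w}), $w(G)\leq C(\log n)^{3/4}$. \qed

\end{document}
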